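# Performance Guarantees from Inexact Semidefinite Programming Solutions: A Proof That Can Be Checked by Hand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Mitchell showed that an indefinite optimal solution to a conic weakening of the semidefinite relaxation of MaxCut, Max2Sat or Max3Sat can be repaired and then rounded. With nonnegative weights and least eigenvalue $\lambda<0$, the expected performance ratio is at least $\alpha(1+\theta)/2$, where $\theta=1/(1-\lambda)$ and $\alpha=0.878$, $0.940$ or $7/8$, respectively. The last two cases rest on rounding bounds that were established by computer, using interval arithmetic. We give a complete proof of all three guarantees that needs no computer. It covers hyperplane rounding for MaxCut and Max3Sat, and Lewin–Livnat–Zwick rounding with Austrin's choice of thresholds for Max2Sat.

*Key words:* semidefinite programming, randomized rounding, MaxCut, Max2Sat, Max3Sat

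## 1. Introduction

Goemans and Williamson [1] obtained the performance ratio $0.878$ for MaxCut by rounding a semidefinite programming (SDP) relaxation with a random hyperplane. Related algorithms achieve $0.940$ for Max2Sat [2] and $7/8$ for Max3Sat [3]. Lee and Mitchell [4] asked what remains of these ratios when the positive semidefinite cone is replaced by a larger cone. Their main result consists of one guarantee for each problem [4, Theorems 2, 4 and 7].

Their argument mixes the indefinite solution with a fixed feasible matrix and then quotes a rounding bound. The mixing step is short, and nearly all the difficulty lies in the quoted bounds. The general $7/8$ bound was conjectured by Karloff and Zwick [3] and proved by Zwick [5] with interval arithmetic. The $0.940$ bound of Lewin, Livnat and Zwick [2] was a numerical estimate. Austrin [6] simplified their thresholds, and rigorous computer-assisted proofs were given by Sjögren [7] and by Brakensiek, Huang and Zwick [8]. We know of no earlier computer-free proof of either bound.

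The simplification in this paper is to replace both computer verifications by calculus. For Max2Sat, convexity reduces the bound to one explicit function of one variable. For Max3Sat, a worst counterexample is excluded by its first-order optimality conditions. The mixing step is that of [4], and the MaxCut analysis is that of [1]; we claim no novelty for either.

Each problem has a concave relaxed objective $F$, defined on symmetric matrices with unit diagonal. At $X=xx^T$ with $x$ a $\pm1$ vector, $F(X)$ is the value of the corresponding cut or assignment. Let $Z^*$ be the combinatorial optimum. Enlarging the cone keeps these matrices feasible, so an optimal solution $\hat X$ of the weakened relaxation satisfies $F(\hat X)\ge Z^*$. This is the only consequence of optimality that we need. Throughout, we round

$$
\bar X=\theta\hat X+(1-\theta)I,\qquad 0\le\theta\le\frac1{1-\min\{0,\lambda_{\min}(\hat X)\}}. \tag{1}
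$$

**Lemma 1.** *Let $\hat X$ be symmetric with unit diagonal. Then $\bar X$ is the Gram matrix of unit vectors. If $F$ is concave, $F(\hat X)\ge Z^*$ and $F(I)\ge cZ^*$, then $F(\bar X)\ge(\theta+c(1-\theta))Z^*$.*

PROOF. The matrix $\bar X$ has unit diagonal and least eigenvalue $1-\theta(1-\lambda_{\min}(\hat X))\ge0$. Concavity gives $F(\bar X)\ge\theta F(\hat X)+(1-\theta)F(I)$. □

We write $Z$ for the value of the rounded solution and $r$ for a standard Gaussian vector. As usual, the guarantees concern $\mathbb EZ$, so some outcome attains them. We use two classical facts about a nondegenerate Gaussian vector $g$ with standard normal coordinates and correlations $\rho_{ij}$.

* **Plackett's formula [9].** The derivative of $\Pr(g_m<t_m\text{ for all }m)$ with respect to $\rho_{ij}$ is the density of $(g_i,g_j)$ at $(t_i,t_j)$, multiplied by the conditional probability of the other inequalities given $g_i=t_i$, $g_j=t_j$.
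* **Gebelein's inequality [10].** For bounded measurable $h_1,h_2$, we have $\operatorname{Cov}(h_1(g_1),h_2(g_2))\le|\rho_{12}|\sqrt{\operatorname{Var}h_1(g_1)\operatorname{Var}h_2(g_2)}$.

MaxCut, Max2Sat and Max3Sat are treated in §2, §3 and §4.

## 2. The MaxCut Problem

For edge weights $w_{ij}$, the relaxed objective is $F(X)=\frac12\sum_{i<j}w_{ij}(1-X_{ij})$. Given unit vectors $v_i$, hyperplane rounding divides the vertices according to the sign of $r\cdot v_i$. By rotational symmetry in their plane, two vectors at angle $\phi$ are separated with probability $\phi/\pi$. The function

$$
f(\phi)=\phi\sin\phi-(1-\cos\phi)
$$

controls this rounding, and it will return in §4.

**Lemma 2.** *We have $f\ge0$ on $[0,2.33]$, and $\phi/\pi\ge0.878\,(1-\cos\phi)/2$ on $[0,\pi]$.*

PROOF. Since $f(0)=0$, $f'=\phi\cos\phi$ and $f(\pi)<0$, the function changes sign exactly once, at the point $\phi_*$ where $\tan(\phi_*/2)=\phi_*$. From $3\pi/8-1.165>0.013$ we get

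$$
\tan1.165<\frac{1+\sqrt2-0.013}{1+0.013(1+\sqrt2)}<2.33,
$$

so $\phi_*>2.33$. The derivative of $(1-\cos\phi)/\phi$ is $f(\phi)/\phi^2$. The maximum of this quotient is therefore $\sin\phi_*=2/(\phi_*+1/\phi_*)$. Finally, $2.33+1/2.33>0.878\pi$. □

Let $W^-$ be the sum of the negative weights. The next statement contains Theorem 2 of [4], where $W^-=0$, and also Proposition 2 of [4].

**Theorem 3.** *Let $\hat X$ be symmetric with unit diagonal and $F(\hat X)\ge Z^*$. Hyperplane rounding of $\bar X$ gives*

$$
\mathbb EZ-W^-\ge0.878\,\frac{1+\theta}2\,(Z^*-W^-).
$$

PROOF. We have $F(X)-W^-=\frac12\sum_{i<j}|w_{ij}|(1-\operatorname{sgn}(w_{ij})X_{ij})$. Apply Lemma 2 to the angle of each positive edge and to the supplementary angle of each negative edge. This gives $\mathbb EZ-W^-\ge0.878(F(\bar X)-W^-)$. Since $F(I)-W^-=\frac12\sum_{i<j}|w_{ij}|\ge\frac12(Z^*-W^-)$, Lemma 1 applies to the shifted objective with $c=1/2$. □

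## 3. The Max2Sat Problem

Index $X$ by $0,1,\dots,n$, where $0$ represents "true". The index $n+i$ represents the negation of variable $i$, and its row and column are defined as the negatives of those of $i$.

Lee and Mitchell take $\theta=1/(1-\lambda_{\min}(\hat\Gamma))$, where $\hat\Gamma$ is this extension of $\hat X$ and $\lambda_{\min}(\hat\Gamma)<0$. Their choice is allowed in (1), because $\hat X$ is a principal submatrix of $\hat\Gamma$. Their repaired matrix is the extension of $\bar X$. Thus no separate semidefiniteness lemma is needed here or in §4.

For clause weights $w_{ij}\ge0$, with $i=j$ for a unit clause, the objective is

$$
F(X)=\tfrac14\sum w_{ij}(3+X_{0i}+X_{0j}-X_{ij}).
$$

The relaxation includes the triangle inequalities

$$
1+X_{0i}+X_{0j}+X_{ij}\ge0\quad\text{for literals $i,j$ on different variables}. \tag{2}
$$

Its other inequalities will not be needed.

### 3.1. Threshold rounding

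We use the rounding method of [2] with the thresholds of [6], which is also the form analyzed in [8]. Put $\beta=0.94$, and let $\Phi$ be the standard normal distribution function. For $|b|\le1$ define $t(b)$ by $2\Phi(t(b))-1=\beta b$.

Let $X$ be the Gram matrix of unit vectors $v_0,\dots,v_n$. Write

$$
v_i=b_iv_0+s_iu_i,\qquad b_i=X_{0i},\qquad s_i=\sqrt{1-b_i^2},
$$

with $u_i$ a unit vector orthogonal to $v_0$. If $s_i=0$, choose $u_i$ in a new orthogonal direction. Set $x_i=1$ (true) if $r\cdot u_i<t_i:=t(b_i)$, and $x_i=-1$ otherwise. Then $\mathbb Ex_i=\beta b_i$.

We begin with an elementary estimate for the normal integral.

**Lemma 4.** *For $|b|<1$ we have $t(b)^2\le-\pi\beta^2\ln\sqrt{1-b^2}$. The function $a\mapsto t(\tanh a)$ is Lipschitz with constant $\beta\sqrt{\pi/2}$.*

PROOF. By symmetry, assume $t=t(b)\ge0$. Jensen's inequality gives

$$
\beta b=\sqrt{2/\pi}\int_0^te^{-y^2/2}\,dy\ge\sqrt{2/\pi}\;te^{-t^2/6}.
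$$

Since $\pi\beta^2<3$, it follows that

$$
\frac{d(b^2)}{dt}\ge\frac{4t}{\pi\beta^2}e^{-2t^2/3}\ge\frac{4t}{\pi\beta^2}e^{-2t^2/(\pi\beta^2)}.
$$

Integration gives $1-b^2\le e^{-2t^2/(\pi\beta^2)}$, which is the first claim. In particular $1-b^2\le e^{-t^2/2}$, so $dt/da=\beta\sqrt{\pi/2}\,(1-b^2)e^{t^2/2}\le\beta\sqrt{\pi/2}$. □

The next proof applies Jensen's inequality to Plackett's integral. That device is also used, for a different rounding, in [11].

**Proposition 1.** *If $X$ is a Gram matrix of unit vectors satisfying (2), then $|\beta X_{ij}-\mathbb Ex_ix_j|\le0.18$ for all literals $i,j$.*

PROOF. For literals on the same variable the left side is $0.06$. Otherwise call the literals $1$ and $2$. Put $\rho=u_1\cdot u_2$, $s=s_1s_2$ and $V=\operatorname{Cov}(x_1,x_2)$. We must bound

$$
G:=\beta X_{12}-\mathbb Ex_1x_2=\beta(1-\beta)b_1b_2+\beta\rho s-V.
$$

Negating one literal negates both $G$ and $\rho$. If $\rho=0$, then $|G|\le\beta(1-\beta)$. We may therefore assume $\rho>0$, which implies $s>0$.

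Write $b_i=\tanh a_i$ and $a=|a_1-a_2|/2$. The addition formulas give

$$
1-b_1b_2=s\cosh2a,\qquad|b_1-b_2|=s\sinh2a,\qquad\sigma:=s\cosh^2a\le1.
$$

The inequality $X_{12}\le1-|b_1-b_2|$ from (2) becomes $\rho\le e^{-2a}$, or equivalently

$$
\tanh a\le k^2,\qquad k:=\sqrt{\frac{1-\rho}{1+\rho}}. \tag{3}
$$

If $\rho=1$, then $v_1=v_2$ and $G=-0.06$. Assume from now on that $\rho<1$.

*Lower bound.* Both $s_1/s_2$ and $s_2/s_1$ are at most $e^{2a}\le1/\rho$, and $\operatorname{Var}x_i=1-\beta^2+\beta^2s_i^2$. By Gebelein's inequality and the arithmetic–geometric mean inequality,

$$
V\le\frac\rho2\Big(\frac{s_2}{s_1}\operatorname{Var}x_1+\frac{s_1}{s_2}\operatorname{Var}x_2\Big)\le\beta^2\rho s+1-\beta^2.
$$

Hence $G\ge\beta(1-\beta)X_{12}-(1-\beta^2)\ge-0.1728$.

*Upper bound.* Put $\gamma=\arcsin\rho$ and $g=2\gamma/\pi=1-\frac4\pi\arctan k$. Integrating Plackett's formula, with the correlation written as $\sin\psi$, gives

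$$
V=\frac2\pi\int_0^\gamma\exp\Big(-\frac{t_1^2+t_2^2}{2(1+\sin\psi)}-\frac{(t_1-t_2)^2\sin\psi}{2\cos^2\psi}\Big)\,d\psi.
$$

The integrals of $1/(1+\sin\psi)$ and $\sin\psi/\cos^2\psi$ over $[0,\gamma]$ are $1-k$ and $(1-k)^2/(2k)$. Lemma 4 and $\cosh a\le e^{a^2/2}$ give

$$
t_1^2+t_2^2\le\pi\beta^2(a^2-\ln\sigma),\qquad(t_1-t_2)^2\le2\pi\beta^2a^2.
$$

Set $\mu=\beta^2(1-k)/g$ and $\eta=\mu a^2/k$. The inequalities of Jensen and Bernoulli now yield

$$
V\ge ge^{-\eta}\sigma^\mu\ge ge^{-\eta}\big(1-\max\{1,\mu\}(1-\sigma)\big).
$$

For fixed $a$ and $\rho$, both $s$ and $b_1b_2$ are affine in $\sigma$. The resulting upper bound on $G$ is therefore affine in $\sigma$, and it suffices to check $\sigma=0$ and $\sigma=1$.

At $\sigma=0$ the bound is at most $\beta(1-\beta)+\max\{0,\beta^2(1-k)-g\}$. Since $g=\frac4\pi\arctan\frac{1-k}{1+k}\ge\frac{1-k}{1+k}$,

$$
\beta^2(1-k)-g\le2\beta^2+1-\beta^2(1+k)-\frac2{1+k}\le(\sqrt2\beta-1)^2<0.11.
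$$

The bound at this endpoint is thus below $0.17$.

At $\sigma=1$ we have $s=1-\tanh^2a$ and $b_1b_2=-\tanh^2a$. The tangent to $e^{-\eta}$ at $\ln\frac{15}{14}$ gives $e^{-\eta}\ge0.9977-\frac{14}{15}\eta$, because $\ln\frac{15}{14}>\frac2{29}$. So the bound is at most

$$
B=\beta\rho-0.9977g-\beta(\rho+1-\beta)\tanh^2a+0.825\,\frac{1-k}k\,a^2.
$$

The derivative of $\tanh^2a$ with respect to $a^2$ is $\tanh a/(a\cosh^2a)$, which decreases. Hence $B$ is convex in $a^2$. By (3), only $a=0$ and $\tanh a=k^2$ remain.

If $a=0$, then $B\le0.94\sin\gamma-0.635\gamma$. This concave function decreases on $[\pi/3,\pi/2]$. At $\pi/4$ its value is below $0.166$ and its slope lies in $(0,0.03)$. Thus $B<0.166+0.03\pi/12<0.18$.

If $\tanh a=k^2$, we use

$$
\operatorname{artanh}^2y=\sum_{m\ge0}\frac{y^{2m+2}}{m+1}\sum_{j=0}^m\frac1{2j+1}\le y^2+\frac{2y^4}{3(1-y^2)}
$$

with $y=k^2$. We also use $1+k+k^2+k^3\ge3.5k$; the difference is $k(k-\frac12)^2+2k^2-2.75k+1>0$. Substituting $\rho=(1-k^2)/(1+k^2)$ gives

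$$
B\le H(k):=-0.0577+1.2704\arctan k-1.88k^2+0.825k^3+0.0586k^4+0.16k^6.
$$

The function

$$
H''(k)=-3.76+k\Big(4.95-\frac{2.5408}{(1+k^2)^2}\Big)+0.7032k^2+4.8k^4
$$

is increasing, so $H'$ is convex. Five terms of the alternating series give $\arctan0.4<0.38051$, and substitution yields

$$
H(0.4)<0.17986,\qquad0<H'(0.4)<0.013,\qquad H'(0.41)<0,\qquad H(1)<0.11.
$$

By convexity of $H'$, the maximum of $H$ on $[0,1]$ is attained at $1$ or in $[0.4,0.41]$. On that interval $H<0.17986+0.01\cdot0.013<0.18$. □

### 3.2. The guarantee for Max2Sat

**Theorem 5.** *Assume the clause weights are nonnegative. Let $\hat X$ be symmetric with unit diagonal, satisfy (2), and have $F(\hat X)\ge Z^*$. Rounding $\bar X$ as in §3.1 gives*

$$
\mathbb EZ\ge0.940\,\frac{1+\theta}2\,Z^*.
$$

*If every clause involves two different variables, then $\mathbb EZ\ge0.940\,\frac{3+\theta}4\,Z^*$.*

PROOF. The identity satisfies (2), so $\bar X$ does too. By Proposition 1 and $3-0.18=3\beta$, a clause is satisfied with probability

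$$
\tfrac14\mathbb E(3+x_i+x_j-x_ix_j)\ge\tfrac\beta4(3+\bar X_{0i}+\bar X_{0j}-\bar X_{ij}).
$$

Hence $\mathbb EZ\ge\beta F(\bar X)$. Each clause contributes at least half its weight to $F(I)$, and three quarters if it involves two different variables. Apply Lemma 1 with $c=1/2$ or $c=3/4$. □

This contains both parts of Theorem 4 of [4].

## 4. The Max3Sat Problem

We keep the indexing of §3 and write every clause as a triple of literals, repeating a literal when necessary. The relaxation of [3] has objective $F(X)=\sum w_{ijk}z_{ijk}(X)$. Here $z_{ijk}(X)$ is the minimum of $1$ and the three numbers obtained from

$$
\tfrac14(4+X_{0j}+X_{0k}-X_{ij}-X_{ik}) \tag{4}
$$

by permuting $i,j,k$ cyclically. Hyperplane rounding makes a literal true when its vector lies on the same side as the vector for "true".

To study one clause, let $v_1,v_2,v_3$ be its literal vectors, and let $v_0$ now be the *negative* of the vector for "true". Write

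$$
R=(\rho_{ij})=(v_i\cdot v_j),\qquad\phi_{ij}=\arccos\rho_{ij},\qquad d_{ij}=1-\rho_{ij}.
$$

The clause is satisfied unless the four numbers $r\cdot v_i$ have the same sign. Let $Q=Q(R)$ be the probability that it is satisfied.

The complete graph on $\{0,1,2,3\}$ has three cycles $C$ of length four. The three numbers (4) are exactly $d(C)/4$, where $d(C)=\sum_{ij\in C}d_{ij}$. The required rounding bound is therefore the following.

**Proposition 2.** *For any four unit vectors, if $0\le z\le1$ and $d(C)\ge4z$ for all three cycles, then $Q\ge7z/8$.*

### 4.1. Formulas for the rounding probability

A hyperplane separates either none or two of the pairs in a triangle. Hence, for distinct $i,j,k$,

$$
Q\ge\frac{\phi_{ij}+\phi_{jk}+\phi_{ik}}{2\pi}. \tag{5}
$$

When $R$ is nonsingular, let $K=R^{-1}$. For $\{i,j,k,l\}=\{0,1,2,3\}$, define $\ell_{ij}\in(0,\pi)$ and $\kappa_{ij}>0$ by

$$
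\cos\ell_{ij}=\frac{K_{kl}}{\sqrt{K_{kk}K_{ll}}},\qquad\kappa_{ij}=\frac{\ell_{ij}}{\sin\phi_{ij}}.
$$

Part (a) of the next lemma is Schläfli's formula. Its use for Max3Sat, and the study of critical points, go back to [3]. Part (b) comes from the classical relation between the volumes of a spherical tetrahedron and its dual [12].

**Lemma 6.** *If $R$ is nonsingular, then*

(a) $\partial Q/\partial\phi_{ij}=\ell_{ij}/(2\pi^2)$, *and so* $\partial Q/\partial d_{ij}=\kappa_{ij}/(2\pi^2)$;

(b) $Q\ge\frac1{2\pi^2}\sum_{i<j}\phi_{ij}\ell_{ij}$;

(c) $\displaystyle\kappa_{ij}=\int_{K_{kl}\sqrt{\det R}}^\infty\frac{d\xi}{\xi^2+1-\rho_{ij}^2}$.

PROOF. Put $g_i=r\cdot v_i$, so that $Q=1-2\Pr(g_0,\dots,g_3<0)$. The density of $(g_i,g_j)$ at the origin is $1/(2\pi\sin\phi_{ij})$. Given $g_i=g_j=0$, the other two coordinates have correlation $-\cos\ell_{ij}$, so both are negative with probability $\ell_{ij}/(2\pi)$. Plackett's formula gives (a).

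Let $R^*$ be $K$ rescaled to have unit diagonal. Its parameters are $\phi^*_{kl}=\ell_{ij}$ and $\ell^*_{kl}=\phi_{ij}$. By (a), the function

$$
Q(R)+Q(R^*)-\frac1{2\pi^2}\sum_{i<j}\phi_{ij}\ell_{ij}
$$

has zero differential on the convex set of nonsingular correlation matrices. Its value at $I$ is $\frac78+\frac78-\frac34=1$. Since $Q(R^*)\le1$, (b) follows.

Jacobi's identity $K_{kk}K_{ll}-K_{kl}^2=(1-\rho_{ij}^2)/\det R$ gives $\cot\ell_{ij}=K_{kl}\sqrt{\det R}/\sin\phi_{ij}$. Evaluating the integral now gives (c). □

### 4.2. Excluding a worst counterexample

PROOF OF PROPOSITION 2. The feasible pairs $(R,z)$ form a compact set. The function $Q$ is continuous, as one sees by writing $g=R^{1/2}r$ and using dominated convergence. Choose a pair minimizing $Q-7z/8$, and suppose that

$$
Q<7z/8. \tag{6}
$$

In particular, $z>0$.

**Step 1: $R$ is nonsingular.** Suppose $\sum c_iv_i=0$ with $c\ne0$, and choose signs $\epsilon_i$ with $\epsilon_ic_i\ge0$. The sign patterns $\pm\epsilon$ have probability zero.

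If $\epsilon$ is constant, then $Q=1$. If $\epsilon$ has two signs of each kind, let $C$ be the cycle on which it alternates. Almost surely either none or two of the edges of $C$ are cut, so Lemma 2 gives

$$
Q=\frac1{2\pi}\sum_{ij\in C}\phi_{ij}\ge0.878\,\frac{d(C)}4\ge0.878z.
$$

Both cases contradict (6), and one of them can be arranged whenever some $c_i$ is zero. After relabeling and rescaling, we are left with $v_0=c_1v_1+c_2v_2+c_3v_3$, where all $c_j>0$. By (5) and Lemma 2, it is enough to show that

$$
d_{12}+d_{13}+d_{23}\ge4z. \tag{7}
$$

Put $y_j=v_j-v_0$, so that $y_j\cdot y_k=d_{0j}+d_{0k}-d_{jk}$. If this is nonpositive for some $j\ne k$, then (7) follows from the constraint for the cycle containing $0j$ and $0k$.

Otherwise, take the inner product of $\sum c_jy_j=(1-\sum c_j)v_0$ with $y_3\ne0$. Since $v_0\cdot y_3=-|y_3|^2/2$, we get $2c_3\le\sum c_j-1$, that is, $c_1+c_2-c_3\ge1$. Also, $y_1\cdot y_2>0$ says that

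$$
1+\rho_{12}>\rho_{01}+\rho_{02}=(c_1+c_2-c_3)(1+\rho_{12})+c_3(1+\rho_{12}+\rho_{13}+\rho_{23}).
$$

Thus $\rho_{12}+\rho_{13}+\rho_{23}<-1$, and the left side of (7) exceeds $4$. This completes Step 1.

Near the minimizer, the only constraints are now linear in $(d,z)$. By Lemma 6(a), there are Karush–Kuhn–Tucker multipliers $\mu_C\ge0$ with

$$
\frac{\kappa_{ij}}{2\pi^2}=\sum_{C\ni ij}\mu_C,\qquad\mu_C=0\ \text{ unless }d(C)=4z. \tag{8}
$$

If $z<1$, then also $4\sum_C\mu_C=7/8$. Call a cycle *tight* if $d(C)=4z$.

**Step 2: $z=1$.** Suppose $z<1$. Lemma 6(b) and (8) give

$$
0>Q-\frac78z\ge\sum_C\mu_C\sum_{ij\in C}(\phi_{ij}\sin\phi_{ij}-d_{ij})=\sum_C\mu_C\sum_{ij\in C}f(\phi_{ij}). \tag{9}
$$

By Lemma 2, the largest angle exceeds $2.33$. Label it $\phi_{01}=2u$.

The cycle avoiding $01$ supplies $j\in\{2,3\}$ with $d_{0j}+d_{1j}\ge2z$. Put $u'=\frac12\min\{\pi,\phi_{0j}+\phi_{1j}\}$. The spherical triangle inequality gives $u\le u'\le\pi/2$ and $|\phi_{0j}-\phi_{1j}|\le2u$. From (5) and the formula for a sum of two cosines,

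$$
Q\ge\frac{u+u'}\pi,\qquad z\le1-\cos u\cos u'=\sin^2\frac{u'+u}2+\sin^2\frac{u'-u}2. \tag{10}
$$

When $u'=\pi/2$, the second inequality is just $z\le1$. We draw two conclusions.

First, $2u<3\pi/4$. Indeed, $(u+u')/\pi-\frac78(1-\cos u\cos u')$ is concave in $u'\in[u,\pi/2]$, and it is nonnegative at $u'=u$ by Lemma 2. If $2u\ge3\pi/4$, it is also nonnegative at $u'=\pi/2$, and then (10) contradicts (6).

Second, $z>0.88$. Otherwise $u+u'<0.77\pi<2.42$, so $u'-u<0.09$. Then (10), Lemma 2 and (6) give

$$
z\le Q/0.878+0.0021<0.9966z+0.0021.
$$

This forces $z<0.62$, whereas $z>Q\ge2u/\pi>0.74$.

Now regard $f$ as a function of $d=1-\cos\phi$. It is concave, because its derivative is $\phi\cot\phi$. On a tight cycle, the four values of $d$ lie in $[0,\delta]$, where $\delta=1+1/\sqrt2$, and their sum is $4z\in(3.52,4)$. The vertices of this polytope are the permutations of $(\delta,\delta,d',0)$, where $d'=4z-2\delta\in(0.1,0.6)$.

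At $d=\delta$ we have $f=f(3\pi/4)>-0.042$. At $d=d'$ we have $f\ge\sin^2\phi-d'=d'(1-d')>0.09$. By concavity, the sum of $f$ over every tight cycle is positive. This contradicts (9).

**Step 3: four of the correlations are equal.** Every $\kappa_{ij}$ is positive, so by (8) at least two cycles are tight. Label the vertices so that these two share the edges $01$ and $23$. Since $z=1$, we can write

$$
\rho_{01}+\rho_{23}=2t,\qquad\rho_{02},\rho_{13}=-t\pm x,\qquad\rho_{03},\rho_{12}=-t\pm y.
$$

The third cycle constraint says that $t\ge0$. Interchanging $0$ with $1$, or $2$ with $3$, or both, we may assume $x\ge|y|$. We claim that $x=0$.

Suppose $x>0$, and consider the basis

$$
p_1=v_0-v_1,\qquad p_2=v_2+v_3,\qquad p_3=v_0+v_1,\qquad p_4=v_2-v_3.
$$

Its Gram matrix $A$ is tridiagonal. The entries $A_{12}=2(x+y)$ and $A_{34}=2(x-y)$ are nonnegative and not both zero. If $(p_i^*)$ is the dual basis, then $K$ is the Gram matrix of $p_3^*+p_1^*$, $p_3^*-p_1^*$, $p_2^*+p_4^*$, $p_2^*-p_4^*$. Writing $A[i,j]$ for a principal $2\times2$ submatrix, Cramer's rule gives

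$$
K_{13}-K_{02}=-2\big((A^{-1})_{12}+(A^{-1})_{34}\big)=\frac{2\big(A_{12}\det A[3,4]+A_{34}\det A[1,2]\big)}{\det A}>0.
$$

Also $|\rho_{02}|\le|\rho_{13}|$, so Lemma 6(c) gives $\kappa_{02}<\kappa_{13}$. But the edges $02$ and $13$ lie in the same cycles, so (8) gives $\kappa_{02}=\kappa_{13}$. Hence $x=y=0$.

**Step 4: the remaining configurations.** We may assume $\rho_{01}=a=t-h$ and $\rho_{23}=b=t+h$ with $h\ge0$. The other four correlations equal $-t$.

If $t=0$, the pairs $(g_0,g_1)$ and $(g_2,g_3)$ are independent and $\phi_{01}+\phi_{23}=\pi$. Then $1-Q=\phi_{01}\phi_{23}/(2\pi^2)\le1/8$, contrary to (6).

So $t>0$, and the third cycle is not tight. By (8) and symmetry,

$$
\kappa_{23}=\kappa_{02}+\kappa_{03}=2\kappa_{02}. \tag{11}
$$

We show that this forces $b$ to be large. Put $\Delta=(1+a)(1+b)-4t^2>0$. The matrix $R$ has eigenvectors $(1,-1,0,0)$ and $(0,0,1,-1)$, with eigenvalues $1-a$ and $1-b$. On their orthogonal complement it acts as $\left(\begin{smallmatrix}1+a&-2t\\-2t&1+b\end{smallmatrix}\right)$. Inverting these blocks gives $\Delta K_{13}=t$, $\Delta(K_{00}+K_{01})=1+b$, and

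$$
\Delta K_{00}=\Delta K_{11}=\frac{(1+2t)(1-t)+h}{1-t+h},\qquad\Delta K_{22}=\Delta K_{33}=\frac{(1+2t)(1-t)-h}{1-t-h}.
$$

Consequently $\Delta K_{00}\le1+2t$ and $\Delta^2K_{11}K_{33}\ge(1+2t)^2$. With $\omega=t/(1+2t)$, we obtain $\cos\ell_{23}\ge-\omega$ and $\cos\ell_{02}\le\omega$. Since $\omega\le1/2$, we have $\arcsin\omega\le\pi\omega/3$. Thus (11) gives

$$
2\sqrt{1-b^2}=\frac{\ell_{23}}{\ell_{02}}\sqrt{1-t^2}\le\frac{3+2\omega}{3-2\omega}\Big(1-\frac{t^2}2\Big)=\frac{3+8t}{3+4t}\Big(1-\frac{t^2}2\Big)<\frac54.
$$

The last inequality is equivalent to $4t(2t-1)^2+(22t^2-16t+3)>0$, and the quadratic has negative discriminant. Therefore $b>0.78>3\sin(\pi/12)$.

Finally, $\arcsin$ is convex on $[0,1]$ and vanishes at $0$, so it is superadditive there. Apply Jensen's inequality to $(t,t,-a)$ if $a\le0$, and to $(t,t-a,0)$ if $a>0$. Both triples sum to $b$, so in either case

$$
2\arcsin t-\arcsin a\ge3\arcsin(b/3)>\pi/4.
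$$

Inequality (5) for the triangle $012$ now gives

$$
Q\ge\frac34+\frac{2\arcsin t-\arcsin a}{2\pi}>\frac78.
$$

This contradicts (6) and completes the proof. □

### 4.3. The guarantee for Max3Sat

**Theorem 7.** *Assume each clause has at most three literals and nonnegative weight. Let $\hat X$ be symmetric with unit diagonal and $F(\hat X)\ge Z^*$. Hyperplane rounding of $\bar X$ gives*

$$
\mathbb EZ\ge\frac78\cdot\frac{1+\theta}2\,Z^*.
$$

PROOF. Applying Proposition 2 to each clause gives $\mathbb EZ\ge\frac78F(\bar X)$. Each $z_{ijk}$ is a minimum of affine functions, so $F$ is concave. By (4), $z_{ijk}(I)\ge1/2$. Apply Lemma 1 with $c=1/2$. □

This contains Theorem 7 of [4].

## 5. Conclusions

Theorems 3, 5 and 7 give the guarantees of Lee and Mitchell with the same repaired matrices and the same constants. Beyond calculus and linear algebra, the proof uses only the results of Plackett and Gebelein. When $\hat X$ is positive semidefinite, the choice $\theta=1$ gives computer-free proofs of the ratios $0.940$ and $7/8$ themselves.

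For Max2Sat we analyzed Austrin's thresholds, not the particular threshold function first proposed in [2]. Our estimates reach the constant $0.940$ stated in [4], but not the sharp value $0.94016\ldots$ established in [8].
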